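\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ntr}{\underline{\mathrm{tr}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ssum}{\sideset{}{^*}\sum}

\title{Structured random matrices without the factorization axiom:\\ Self-averaging and its sharp limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernard and Hruza compute the spectra of subblocks of structured random matrices from four axioms: local $U(1)$ invariance, two conditions on the cumulants of a single loop, and factorization of disjoint loops. We prove that the first three already imply their formula, with almost sure convergence of the moments and fluctuations of order at most $N^{-1/2}$. This order is optimal. When the local free cumulants are the free cumulants of a compactly supported measure, we determine all limiting covariances on this scale: they fill the interval between zero and an explicit positive matrix. For the semicircle law, the largest limit of $N$ times the variance of the normalized trace of a polynomial is half the variance of that polynomial under the arcsine law. Stability under matrix polynomials does not extend in the same way. We show by an example that it fails even under the four axioms in their original form.
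\end{abstract}

\tableofcontents

\section{Introduction and general statements}\label{sec1}

The random matrices that describe chaotic or noisy many-body systems are rarely given by an explicit measure. What one can usually compute are the cumulants of entries whose indices form a loop. This is the case in the eigenstate thermalization hypothesis \cite{FK,PFK} and in the quantum symmetric simple exclusion process \cite{HB,BB}. Bernard and Hruza \cite{BH} turned this observation into a list of axioms, and derived from it a variational formula for the spectrum of every subblock.

Two of their axioms concern a single loop, and a third is a symmetry. The last one asks that disjoint loops decorrelate. It enters as soon as a trace is expanded into cumulants. For instance, the mean of $\mathrm{tr}\,M^4$ contains $C_2[M_{ii},M_{jj}]\,C_2[M_{ij},M_{ji}]$, and the first factor is not the cumulant of a loop. In this paper we ask how much of the theory survives when nothing is assumed about disjoint loops.

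The spectral formula survives, and the spectrum is automatically self-averaging (Theorem~\ref{thm:main}). Its fluctuations can however be $\sqrt N$ times larger than in the classical ensembles, and for constant local free cumulants we find exactly which covariances occur (Theorem~\ref{thm:fluct}). Stability under polynomials does not survive (Propositions~\ref{prop:twin} and~\ref{prop:sign}).

The addendum \cite{BH2} recalls the formula for the mean of a trace as a consequence of the first three axioms. The derivations in \cite{BH,HB} have factorization among their hypotheses, however, and we know of no earlier proof without it. Other limit theorems for correlated entries, such as \cite{KTV,EKS}, also restrict the cumulants of disconnected configurations. Sorting a trace into cactus graphs and a remainder is standard in traffic probability \cite{Male}, and bounding the remainder when the powers of a matrix have small off-diagonal entries is familiar from \cite{DLS,WZF,GJKP}. The new point in Theorem~\ref{thm:main} is that single loops force such entrywise bounds. Fluctuations on the scale $N^{-1}$ are the subject of second order freeness \cite{CMSS}, whereas those of Theorem~\ref{thm:fluct} are constrained by the first order cumulants alone.

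The statements occupy the remainder of this section. Section~\ref{sec2} proves them, and Section~\ref{sec3} evaluates the optimal bound in closed form.

We write $\ntr=N^{-1}\mathrm{tr}$, $C_n$ for joint cumulants, $C_\pi$ for their product over the blocks of a partition $\pi$, and $\mathring X=X-\E X$. The notation $X\prec\psi$ means that for each $p<\infty$ one has $\|X\|_{L^p}\le c_p\psi$, uniformly in $N$ and in all matrix indices.

\subsection{Axioms and loops}

Let $M$ be a random Hermitian $N\times N$ matrix whose entries have all moments finite. An entry $M_{ij}$ is drawn as an edge from $i$ to $j$. A \emph{loop} $\ell$ of length $n$ is a list $M_{i_1i_2},M_{i_2i_3},\dots,M_{i_ni_1}$. We denote its product by $M_\ell$ and its joint cumulant by $C[\ell]$. Its \emph{excess} is $n$ minus the number of distinct indices. A loop of excess $0$ is a \emph{simple cycle}. A loop of excess $1$ is a \emph{figure eight}, made of two simple cycles with one common vertex. We use the axioms of \cite{BH} in the following form, with (ii) as in \cite{BH2}.
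\begin{enumerate}
\item[(i)] The law of $M$ is invariant under conjugation by diagonal unitaries.
\item[(ii)] For each $n$, $C[\ell]=O(N^{1-n})$ uniformly over loops of length $n$.
\item[(iii)] There are continuous functions $g_n$ on $[0,1]^n$, the local free cumulants, such that $N^{n-1}C[\ell]-g_n(i_1/N,\dots,i_n/N)\to0$ uniformly over loops of length $n$.
\item[(iv)] For loops without a common index, $\E[M_\ell M_{\ell'}]=\E[M_\ell]\,\E[M_{\ell'}]\,(1+O(N^{-1}))$.
\end{enumerate}

We write (iii$_e$) for (iii) restricted to loops of excess at most $e$. The distinction matters, since Haar rotated matrices have $g_3=\kappa_3$ but $N^2C_3[M_{11},M_{11},M_{11}]\to2\kappa_3$. Our upper bounds need at most (iii$_1$), while our examples satisfy (iii) in full.

When the leading term in (iv) vanishes, it is more natural to measure the error against the generic order of that term. Let $c(\ell)$ be the largest number of simple cycles into which $\ell$ decomposes. This version of the axiom reads
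\begin{enumerate}
\item[(iv$'$)] For loops without a common index and of total length $n$, $\Cov(M_\ell,M_{\ell'})=O(N^{c(\ell)+c(\ell')-n-1})$.
\end{enumerate}

\subsection{Spectrum of subblocks without factorization}

A function $h$ on $[0,1]$ is identified with the matrix $\mathrm{diag}(h(i/N))$. For a non-crossing partition $\pi\in NC(n)$, let $\pi^*$ be its Kreweras complement. Let $g_\pi$ be the product of the $g_{|b|}(\vec x_b)$ over the blocks $b$ of $\pi$, and let $\delta_\pi$ be the product of delta functions that equates the variables in each block.

\begin{theorem}\label{thm:main}
Assume \textup{(i)}, \textup{(ii)} and \textup{(iii$_0$)}. Let $h_1,\dots,h_n$ be Riemann integrable, and put $W=\ntr(h_1M\cdots h_nM)$. Then
\begin{equation}\label{eq:moments}
\lim_{N\to\infty}\E W=\sum_{\pi\in NC(n)}\int g_{\pi^*}(\vec x)\,\delta_\pi(\vec x)\,h_1(x_1)\cdots h_n(x_n)\,d\vec x,
\qquad W-\E W\prec N^{-1/2}.
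\end{equation}
In particular $W$ converges almost surely.
\end{theorem}

The first formula in \eqref{eq:moments} is the only probabilistic input to \cite[Theorem 1]{BH}. That theorem therefore holds without (iv). It states that for $h\ge0$ and $M_h=h^{1/2}Mh^{1/2}$, as formal series in $1/z$,
\[
\lim_{N\to\infty}\E\,\ntr\log(z-M_h)=\underset{a,b}{\mathrm{extremum}}\Big[\int_0^1\big(\log(z-hb)+ab\big)\,dx-\sum_{n\ge1}\frac1n\int g_n(\vec x)\prod_{k}a(x_k)\,d\vec x\Big].
\]
If $|g_n|\le R^n$ for some $R$, the limiting moments grow at most exponentially, and the spectral measure of $M_h$ converges weakly almost surely.

\subsection{The possible fluctuations}

Let $\sigma$ be a compactly supported probability measure on $\mathbb R$ with free cumulants $\kappa_n$. Define a symmetric matrix $\Gamma=\Gamma(\sigma)$, indexed by $a,b\ge1$, by
\begin{equation}\label{eq:Gamma}
\Gamma_{ab}=\sum_{k\ge1}\ \sum_{\substack{a_1+\dots+a_k=a\\ b_1+\dots+b_k=b}}\kappa_{a_1+b_1}\cdots\kappa_{a_k+b_k},\qquad a_t,b_t\ge1 .
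\end{equation}
It is positive semidefinite (see Section~\ref{sec:general}). Inequalities between infinite real symmetric matrices refer to all finite sections. Let $\hat\kappa_n$ be the free cumulants of the empirical eigenvalue distribution of $M$. They are random variables, and they determine the traces of all polynomials in $M$.

\begin{theorem}\label{thm:fluct}
Let $\sigma$ be a compactly supported probability measure.
\begin{enumerate}
\item[(a)] Suppose that $M$ satisfies \textup{(i)}, \textup{(ii)} and \textup{(iii$_1$)} with $g_n\equiv\kappa_n(\sigma)$. Then each $N\,\Cov(\hat\kappa_a,\hat\kappa_b)$ is bounded, and every limit point $\Sigma$ of this matrix satisfies
\[
0\le\Sigma\le\Gamma(\sigma).
\]
\item[(b)] Conversely, let $0\le\Sigma\le\Gamma(\sigma)$. There is an ensemble satisfying \textup{(i)}, \textup{(ii)}, \textup{(iii)} and \textup{(iv$'$)}, with $g_n\equiv\kappa_n(\sigma)$, such that $\big(\sqrt N(\hat\kappa_a-\E\hat\kappa_a)\big)_{a\ge1}$ converges in joint moments to the centred Gaussian sequence of covariance $\Sigma$.
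\end{enumerate}
\end{theorem}

So the exponent in Theorem~\ref{thm:main} cannot be improved for any $\sigma$ other than a point mass. The stronger fourth axiom proposed in \cite{BH2}, which gives $\Var\,\ntr M=O(N^{-2})$, is a true restriction. We do not determine the optimal bound for position dependent $g_n$, nor the possible non-Gaussian limit laws.

\subsection{Failure of closure under polynomials}

Throughout, $G$ denotes a GUE matrix with $\E[G_{ij}G_{kl}]=N^{-1}\delta_{il}\delta_{jk}$. The first example shows that Theorem~\ref{thm:main} cannot be obtained by deducing (iv) from the other axioms.

\begin{proposition}\label{prop:twin}
For even $N$ there is an ensemble satisfying \textup{(i)} whose loop cumulants all equal those of $G$ exactly, and for which \textup{(iv)} and \textup{(iv$'$)} fail. Moreover $M+M^2$ violates \textup{(ii)} on a simple cycle of length six.
\end{proposition}

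\begin{proposition}\label{prop:sign}
There is an ensemble satisfying \textup{(i)--(iv)}, whose loop cumulants all equal those of $1+G$ exactly, and a cubic polynomial $P$ such that
\[
N^2\,C_4\big[P(M)_{11},P(M)_{11},P(M)_{11},P(M)_{11}\big]\longrightarrow-8/\pi^2 .
\]
\end{proposition}

Axiom (iii) for $P(M)$ would make this cumulant $O(N^{-3})$. The closure statement \cite[Proposition 2]{BH} thus needs more than the original four axioms. Neither example satisfies the stronger axiom of \cite{BH2}.

\section{Proofs}\label{sec2}

\subsection{Three elementary facts}

A \emph{labelling} of a finite oriented multigraph $H$ assigns an index in $\{1,\dots,N\}$ to each vertex. We write $M_H$ for the product of the corresponding entries and $\sum^*$ for a sum over injective labellings. Each vertex may carry a deterministic \emph{weight}, a complex function of its index of modulus at most one. The product of the weights is denoted by $\Delta$. All estimates are uniform in the weights.

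\smallskip\noindent
\textbf{(F1)} By (i), a moment or cumulant of entries vanishes unless its graph is \emph{balanced}, meaning that in-degree and out-degree agree at each vertex. A connected balanced graph has an Eulerian circuit. It is therefore a loop, and (ii) applies to it.

\smallskip\noindent
\textbf{(F2)} Consider open or closed paths $\gamma_1,\dots,\gamma_k$ in which every interior index occurs only once altogether. A balanced set of their edges is a union of whole paths. By the Leonov--Shiryaev formula for cumulants of products \cite{LS}, $C_k[M_{\gamma_1},\dots,M_{\gamma_k}]$ is then the joint cumulant of all their entries. In particular $\E M_\ell=C[\ell]$ for a simple cycle.

\smallskip\noindent
\textbf{(F3)} Colour the available indices independently and uniformly with $k$ colours, as in colour coding \cite{AYZ}. Then
\[
1[j_1,\dots,j_k\text{ distinct}]=k^k\,\mathbb P[j_t\text{ has colour }t\text{ for all }t].
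\]
Up to a constant, an injective sum is thus an average of unrestricted sums whose weights have pairwise disjoint supports. In an estimate we may assume that the supports are disjoint.

\subsection{Sums over self-avoiding paths}

For $a\ge1$ put
\[
Z_a(u,v)=\ssum\Delta\;M_{ui_1}M_{i_1i_2}\cdots M_{i_{a-1}v},
\]
where $i_1,\dots,i_{a-1}$ are distinct and different from $u,v$. We allow $u=v$. By (F1) and (F2), the mean vanishes for $u\ne v$ and is $O(1)$ for $u=v$.

\begin{lemma}\label{lem:paths}
Under \textup{(i)} and \textup{(ii)}, $\mathring Z_a(u,v)\prec N^{-1/2}$ for every $a$.
\end{lemma}

\begin{proof}
We use induction on $a$. The idea is to expand into cumulants only when no disconnected block can appear, and to use H\"older's inequality otherwise.

Fix an even $p$. Let $\Lambda$ be the supremum of $\|\mathring Z_a(u,v)\|_{L^p}$ over $u,v$ and the weights. It is finite for each $N$. Since complex conjugation reverses a path, $\E|\mathring Z_a(u,v)|^p$ is a weighted sum of terms $\E[\mathring M_{\gamma_1}\cdots\mathring M_{\gamma_p}]$. We sort them by the pattern of coincidences between interior indices of different paths.

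Suppose first that there is no coincidence, which is the only case when $a=1$. Expand into cumulants of the $\mathring M_{\gamma_t}$. Each block contains at least two paths, so there are at most $p/2$ blocks. Each block is connected, because all paths contain $u$. By (F1) and (F2), a block of $k$ paths is $O(N^{1-ka})$. There are at most $N^{p(a-1)}$ labellings, so this pattern contributes $O(N^{-p/2})$.

Suppose now that exactly $q\ge2$ paths contain shared interior indices, say $k_1,\dots,k_q\ge1$ of them. Apply (F3) and fix the shared indices. The sum over the other indices factorizes over the $p$ paths. Each of the $p-q$ untouched paths gives some $\mathring Z_a(u,v)$, of norm at most $\Lambda$.

A path with $k_t$ shared indices is cut into $k_t+1$ shorter paths, each with distinct ends. By induction its sum is $\prec N^{-(k_t+1)/2}$, and centring preserves this bound. Each shared index lies on at least two paths, so there are at most $N^{(k_1+\dots+k_q)/2}$ choices for these indices. H\"older's inequality bounds the contribution of the pattern by $O(\Lambda^{p-q}N^{-q/2})$.

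Taking the supremum gives $\Lambda^p\le c\sum_{q=2}^p\Lambda^{p-q}N^{-q/2}$. Hence $\Lambda\sqrt N$ is bounded.
\end{proof}

\subsection{Spectrum of subblocks}

A simple cycle of a connected balanced graph is \emph{pendant} if at most one of its vertices has degree larger than two. The graph is a \emph{cactus} if successive removal of pendant cycles reduces it to a point.

\begin{lemma}\label{lem:cactus}
Assume \textup{(i)} and \textup{(ii)}. For a connected balanced graph $H$ put $z_H=N^{-1}\sum^*\Delta M_H$. If $H$ is not a cactus, then $z_H\prec N^{-1}$. If $H$ is a cactus with cycles $c_1,\dots,c_r$, then
\begin{equation}\label{eq:linear}
z_H=\frac1N\ssum\Delta\prod_k\E M_{c_k}+\sum_{j=1}^r\frac1N\ssum\Delta\,\mathring M_{c_j}\prod_{k\ne j}\E M_{c_k}+\varepsilon,\qquad\varepsilon\prec N^{-1},
\end{equation}
and each term of the sum over $j$ is $\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
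By (F3) we assume disjoint supports. Choose a pendant cycle $c$ and write $M_c=\E M_c+\mathring M_c$. In the first term, sum over the vertices of $c$ other than its point of attachment. This removes $c$ and multiplies the weight of that point by a bounded deterministic function. In the second term, keep $c$ and call it centred. Repeat in each term until every pendant cycle is centred.

Suppose that the remaining graph has $V\ge1$ vertices of degree at least four. Cutting at these vertices gives at least $2V$ pieces. Each piece is a path with distinct ends or a centred cycle. By Lemma~\ref{lem:paths}, the term is
\[
\prec N^{-1}\,N^{V}\,(N^{-1/2})^{2V}=N^{-1}.
\]

Otherwise the remaining graph is a point or one centred cycle, and $H$ was a cactus. A cactus with several cycles has at least two pendant ones. So for each $j$, all cycles other than $c_j$ can be removed, and each term displayed in \eqref{eq:linear} arises exactly once. A term with one centred cycle is a bounded average of variables $\mathring Z_a(u,u)$, and is therefore $\prec N^{-1/2}$.
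\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sort the indices of $W$ by their partition $\pi$ into equal values. Then $W=\sum_\pi z_{H_\pi}$, where $H_\pi$ is the quotient of the $n$-cycle by $\pi$. This graph is a cactus exactly when $\pi$ is non-crossing, and its cycles are then the blocks of $\pi^*$. By (iii$_0$), the first term in \eqref{eq:linear} is asymptotic to a Riemann sum for the term $\pi$ of \eqref{eq:moments}. All other terms are $\prec N^{-1/2}$. Almost sure convergence follows from the Borel--Cantelli lemma.
\end{proof}

\subsection{The upper bound on fluctuations}

To find the sharp constant we must show that disconnected cumulants are small for most indices. A \emph{skeleton} is a balanced graph with a set of marked vertices, such that the unmarked vertices have degree two and cutting at the marked ones leaves only paths with distinct ends. These paths are its \emph{segments}. We write $\langle\cdot\rangle_u$ for the average over the indices $u$ of the marked vertices.

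\begin{lemma}\label{lem:skeleton}
Assume \textup{(i)} and \textup{(ii)}. Let $H$ be a skeleton with $r$ segments, and let $\pi$ be a partition of its edges. With the sum running over injective extensions of $u$,
\[
\Big\langle\,\Big|N^{r/2}\ssum\Delta\,C_\pi\Big|\,\Big\rangle_u\longrightarrow0,
\]
unless every block of $\pi$ consists of two segments joining the same two vertices in opposite directions.
\end{lemma}

\begin{proof}
We may assume that all blocks are balanced. Each block is then a union of at least two segments. If all blocks are connected, (ii) gives the bound $O(N^{|\pi|-r/2})$, which settles this case.

It remains to treat partitions with a disconnected block. For a skeleton whose weights have disjoint supports, put $X_H(u)=N^{r/2}\sum^*\Delta M_H$. This is a product of weights and of one variable $\sqrt N Z$ for each segment, so $X_H(u)\prec1$. Consider the following statement.

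\smallskip\noindent
$(S_n)$\quad For skeletons with at most $n$ edges, $\langle|\Cov(X_H(u),Y)|\rangle_u\to0$, uniformly over any family of random variables $Y\prec1$ not depending on $u$.
\smallskip

The statement $(S_0)$ is trivial. The two steps below prove $(S_n)$ for all $n$, and with it the lemma.

\smallskip
\emph{Step 1: $(S_n)$ implies the lemma whenever some disconnected block has a component with at most $n$ edges.} By (F3) and (F2), the sum factorizes into joint cumulants of segment variables $\sqrt NZ$, one cumulant for each block. All of them are bounded.

In the disconnected block, split the variables into those of the given component and the others. The cumulant would vanish if all mixed moments of the two groups factorized. It is therefore bounded by a constant times a finite sum of terms $|\Cov(X,Y)|$, where $X$ and $Y$ are products of variables from the first and the second group. The two groups have no index in common. So by (F1) the covariance vanishes unless $X$ comes from a balanced subgraph, which is a skeleton with at most $n$ edges. Now average over its marked indices and use $(S_n)$.

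\smallskip
\emph{Step 2: $(S_{n-1})$ implies $(S_n)$.} If $H$ is disconnected, then $X_H=X_1X_2$ with smaller skeletons on separate sets of marked vertices, and we use
\[
\Cov(X_1X_2,Y)=\Cov(X_1,X_2\mathring Y)+\E[X_1]\,\Cov(X_2,Y).
\]

Let $H$ be connected. Choose a marked vertex as a root and write $u=(u_0,u')$. Multiplying each $X_H(u_0,u')$ by a suitable phase, averaging over $u'$ and applying the Cauchy--Schwarz inequality gives
\[
\big\langle|\Cov(X_H(u_0,u'),Y)|\big\rangle_{u'}^2\le\|Y\|_{L^2}^2\,\Big\langle\big|\Cov\big(X_H(u_0,u'),\overline{X_H(u_0,u'')}\big)\big|\Big\rangle_{u',u''}.
\]
We show that the last average, averaged also over $u_0$, tends to zero.

The covariance involves $H$ and a reversed copy of $H$, joined at the root. Since the supports are disjoint, a vertex can share its index only with its twin in the other copy. Further coincidences of marked twins occur for a fraction $O(N^{-1})$ of the pairs $(u',u'')$ and can be dropped.

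Let $J$ be the set of unmarked vertices that coincide with their twins. Identify these pairs and mark them. We obtain a connected skeleton $H'$ with $2n$ edges and $r'=2r+2|J|$ segments. The factor $N^r$ times the sum over the indices of $J$ equals $N^{r'/2}$ times their average. It thus suffices to prove the conclusion of the lemma for $H'$ and for each partition $\pi$ having a block that meets both copies.

Suppose that $\pi$ has a disconnected block. This block is not all of $H'$, so it has fewer than $2n$ edges. One of its components has fewer than $n$ edges, and Step 1 applies.

If all blocks are connected, it suffices to exclude a pairing into opposite segments. When $J$ is empty, the copies share only the root, so no such pair meets both. When $J$ is not empty, take a segment of $H$ that meets $J$. Let $x$ be an end of it other than the root, and let $j$ be the vertex of $J$ on it nearest to $x$. Only one segment of $H'$ joins $j$ to the first copy of $x$, and this segment has no partner.
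\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}(a)]
Take all weights equal to one, and put $\bar Z_a=N^{-1}\sum_v\mathring Z_a(v,v)$. In the sum over $j$ in \eqref{eq:linear}, insert $\E M_{c}=N^{1-|c|}(\kappa_{|c|}+o(1))$. A term containing an error factor reduces, as in Lemma~\ref{lem:cactus}, to one centred cycle with a uniformly small weight. It is therefore $o(N^{-1/2})$ in every $L^p$.

Let $m_n=\sum_{\pi\in NC(n)}\prod_{b\in\pi}\kappa_{|b|}$ be the moments of $\sigma$. We obtain
\[
\ntr M^n-\E\,\ntr M^n=\sum_a\frac{\partial m_n}{\partial\kappa_a}\,\bar Z_a+o(N^{-1/2}).
\]
Free cumulants are polynomials in the moments. Taylor's formula and Theorem~\ref{thm:main} then give $\hat\kappa_a-\E\hat\kappa_a=\bar Z_a+o(N^{-1/2})$ in every $L^p$. The $Z_a(v,v)$ are real, so for a finite real sequence $(t_a)$ convexity yields
\[
N\,\Var\Big(\sum_at_a\bar Z_a\Big)\le\sum_{a,b}t_at_b\sum_v\Cov\big(Z_a(v,v),Z_b(v,v)\big).
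\]

We claim that the inner sum tends to $\Gamma_{ab}$. It is a sum of $\Cov(M_\gamma,M_{\gamma'})$ over simple cycles of lengths $a$ and $b$ with a common root $v$. Let $k$ be the number of their common vertices.

If $k=1$, the covariance is the cumulant of a figure eight, by (F2). By (iii$_1$) these terms add up to $\kappa_{a+b}+o(1)$.

If $k\ge2$, marking the common vertices gives a skeleton with $2k$ segments. The sum over its marked indices is $N^k$ times their average, which is the normalization of Lemma~\ref{lem:skeleton}. So only pairings into opposite segments survive. The partition $\{\gamma,\gamma'\}$ does not occur in a covariance. Hence $\gamma'$ must visit the common vertices in the order opposite to $\gamma$, and each segment of $\gamma$, of length $a_t$, is paired with the opposite segment of $\gamma'$, of length $b_t$. Each pair is a simple cycle. The limit is $\prod_t\kappa_{a_t+b_t}$, and summing over the lengths gives \eqref{eq:Gamma}.
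\end{proof}

\subsection{Construction of the extremal ensembles}

We build $M$ as a sum of independent matrices. One summand makes the spectrum fluctuate, but adds $\Sigma_{ab}$ to the cumulants of figure eights and so violates (iii). A second summand cancels this defect, which is possible because $\Sigma\le\Gamma$. Further summands of small variance correct the loops of higher excess.

\subsubsection{Wick polynomials}

A \emph{kernel} $w$ is a real function of strings $(i_0,\dots,i_m)$, $m\ge1$, that depends only on $m$ and on which indices coincide. We require that it be invariant under reversal and vanish for large $m$. The excess of a string is $m+1$ minus its number of distinct indices. With colons denoting Wick products, set
\[
(F_w)_{ij}=\sum_{m\ge1}\ \sum_{i_0=i,\,i_1,\dots,i_{m-1},\,i_m=j}w(i_0,\dots,i_m)\;{:}G_{i_0i_1}\cdots G_{i_{m-1}i_m}{:}\ .
\]
For a real polynomial $Q$, the matrix $B=Q(G+F_w)$ is Hermitian, satisfies (i), and has a permutation invariant law. Its entries expand into \emph{words}. A word is a product of \emph{syllables}, each of which is a single letter $G$ or one Wick product from $F_w$.

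We use the standard genus expansion \cite{Janson,NS}. The cumulant $C_n[B_{i_1j_1},\dots,B_{i_nj_n}]$ is a sum over choices of $n$ words and over those pairings of their letters which connect all the words and have no pair inside a syllable. A pairing with $p$ pairs leaves $f$ indices free and forces $j_t=i_{\rho(t)}$ for some permutation $\rho$. If $\rho$ has $\#\rho$ cycles and the associated ribbon graph has genus $\mathfrak g$, Euler's formula shows that the contribution has order
\[
N^{f-p}=N^{2-2\mathfrak g-\#\rho-n}.
\]
Thus $N^{n-1}C_n$ has a real limit, which we call the \emph{value} of the graph. It depends only on the graph, is unchanged by reversing all edges, and vanishes for disconnected graphs.

The value of a loop is a sum over its \emph{traversals}, the $n$-cycles $\rho$ with $j_t=i_{\rho(t)}$. For each traversal the words are placed on a circle in that order, the pairing is non-crossing, and the free indices take generic values. Loops of excess at most one have a single traversal.

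On this circle, call \emph{corners} the positions between consecutive letters. The pairing identifies the indices at two corners exactly when the letters between them are paired among themselves. The resulting classes, the \emph{faces}, form a non-crossing partition. By connectedness, the $n$ corners between words lie in distinct faces, which we call \emph{outer}. Since no pair lies inside a syllable, the corners of one syllable also lie in distinct faces. This gives the following rule.

\smallskip\noindent
\textbf{(R)} At leading order, two indices of a syllable coincide only if they belong to two distinct outer faces that carry the same index.
\smallskip

The terms without any syllable from $F_w$ contribute $\kappa_n(\nu)$ for each traversal, where $\nu$ is the image of the semicircle law under $Q$. This is the formula for free cumulants with products as arguments \cite{NS}.

\begin{lemma}\label{lem:eight}
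Let $\Sigma'$ be a $K\times K$ matrix with $0\le\Sigma'\le(\Gamma_{ab}(\nu))_{a,b\le K}$. There is a kernel supported on strings of excess one such that $B=Q(G+F_w)$ has value $\kappa_n(\nu)$ on simple cycles of length $n$, and value $\kappa_{a+b}(\nu)-\Sigma'_{ab}$ on figure eights with cycles of lengths $a,b\le K$.
\end{lemma}

\begin{proof}
Let $T$ be a real square matrix of size $K\deg Q$. A string has type $(k,c)$ if $m=k-1+c$ and its only coincidence is $i_s=i_{s+c}$, for some $0\le s\le k-1$. Give such a string the weight $T_{kc}/k$. We call the $c$ letters between the equal indices its \emph{middle} letters. The claim for simple cycles follows from (R).

For a figure eight, the two corners carrying the repeated index cut the circle into two arcs, of $a$ and $b$ words. By (R), the equal indices of an $F_w$-syllable lie in the faces of these two corners. As faces do not cross, the letters of its arc that precede the middle letters are paired among themselves, and so are those that follow. The middle letters are then exactly the letters paired with the other arc. In particular, each arc contains at most one $F_w$-syllable.

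A \emph{half diagram} consists of a row of words and a non-crossing partial pairing of their letters. No pair may enclose an unpaired letter, and no run of consecutive words may be paired entirely within itself. Let $L_{ak}$ be the total coefficient of half diagrams with $a$ words, $k$ unpaired letters and no $F_w$-syllable.

Take such a half diagram and replace its $(s+1)$-th unpaired letter by a syllable of type $(k,c)$ with $i_s=i_{s+c}$. Pair the first $s$ letters of this syllable with the unpaired letters to its left, and the last $k-1-s$ with those to its right. This produces, exactly once, each half diagram with one $F_w$-syllable whose unpaired letters are its $c$ middle letters. There are $k$ choices of $s$, so the total coefficient of these half diagrams is $(LT)_{ac}$.

When an $F_w$-syllable is present, all pairs between the two arcs end on it. The pairing is then connected if and only if neither arc has a run of words paired within itself. The value of the figure eight is therefore
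\begin{equation}\label{eq:eight}
\kappa_{a+b}(\nu)+\big(L\,(T+T^{\mathsf t}+TT^{\mathsf t})\,L^{\mathsf t}\big)_{ab}.
\end{equation}

Next, glue two half diagrams without $F_w$-syllables. This gives all non-crossing pairings in which every connected component of words meets both arcs. Such components cut the two arcs into matching intervals, of lengths $a_t$ and $b_t$, and each component contributes $\kappa_{a_t+b_t}(\nu)$. Hence $LL^{\mathsf t}=\Gamma(\nu)$.

Restrict $L$ to its first $K$ rows and let $L^+$ be its pseudoinverse. The matrix $\Sigma_0=L^+\Sigma'(L^+)^{\mathsf t}$ satisfies $0\le\Sigma_0\le1$ and $L\Sigma_0L^{\mathsf t}=\Sigma'$. Take $T=(1-\Sigma_0)^{1/2}-1$ in \eqref{eq:eight}.
\end{proof}

In contrast with figure eights, loops of higher excess are subject to no constraint.

\begin{lemma}\label{lem:higher}
Let $e\ge2$ and $\delta>0$. Prescribe real values on the loops of excess $e$ and length at most $K$, depending only on the graph and invariant under reversal. There is a kernel supported on strings of excess $e$ such that $\sqrt\delta\,(G+F_w)$ has these values, and has the same values as $\sqrt\delta\,G$ on all loops of smaller excess.
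\end{lemma}

\begin{proof}
By (R), the indices of the outer faces met by an $F_w$-syllable have excess $e$. Two syllables have at most two outer faces in common. Indeed, three faces meeting both syllables are nested, and the middle one then contains only interior corners of the two syllables.

For two sets of faces, the excess of the union is at least the sum of the two excesses minus the excess of the intersection. So a term with two or more $F_w$-syllables requires a loop of excess at least $2e-1>e$.

In a term with one $F_w$-syllable, the other $n-1$ words are single letters, and each is paired with that syllable. Its string is the traversal of the loop read backwards. Choose $w$ to depend only on the graph obtained by closing the string into a loop, and to be invariant under reversal. A loop $\ell$ of excess $e$ with $\tau(\ell)\ge1$ traversals then has value $\delta^{n/2}\,n\,\tau(\ell)\,w(\ell)$, and we solve for $w(\ell)$.
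\end{proof}

\subsubsection{A fluctuating summand}

Let $s=(s_1,\dots,s_K)$ be a centred Gaussian vector of covariance $\Sigma'/N$, independent of $G$, and set $s_n=0$ for $n>K$. Put
\[
A=\sqrt\delta\,G+\sum_{n=1}^K\frac{\delta^{(1-n)/2}}{n}\,s_n\;{:}G^{n-1}{:}\ ,\qquad {:}G^0{:}=1 .
\]

\begin{lemma}\label{lem:global}
Every cumulant of order $n$ of the entries of $A$, multiplied by $N^{n-1}$, has a real limit. On simple cycles these values are those of $\sqrt\delta\,G$. On two simple cycles of lengths $a,b\le K$ with at most one common vertex, the value exceeds that of $\sqrt\delta\,G$ by $\Sigma'_{ab}$.
\end{lemma}

\begin{proof}
Given $s$, the genus expansion shows that a cumulant of order $n$ is $N^{1-n}$ times a polynomial in $s$ of bounded degree with convergent coefficients. For a disconnected graph the limit is zero. For a loop of excess at most one, the count of terms with one Wick syllable made in Lemma~\ref{lem:higher} gives the limit
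\begin{equation}\label{eq:kappas}
\delta\,1_{n=2}+s_n+O(|s|^2).
\end{equation}

By the law of total cumulance \cite{Brillinger}, an unconditional cumulant is the sum, over partitions of its entries, of the joint cumulant of the conditional cumulants of the blocks. A joint cumulant of $k$ fixed polynomials in $s$ is a polynomial in $1/N$ divisible by $N^{1-k}$, since connecting them takes at least $k-1$ Wick pairs. A partition with $k$ blocks thus contributes $N^{k-n}N^{1-k}$ times a convergent quantity.

A simple cycle has only the trivial partition into balanced blocks. Two cycles as in the statement have one more, and by \eqref{eq:kappas} it contributes $\Sigma'_{ab}$.
\end{proof}

\subsubsection{Assembling the summands}

\begin{proof}[Proof of Theorem~\ref{thm:fluct}(b)]
Fix $K\ge3$. The measure $\sigma$ is the image of the semicircle law under a bounded function. We can therefore choose a non-constant polynomial $Q$ for which the first $2K$ moments of $\nu$ are as close as we like to those of $\sigma$. On $K\times K$ sections, write $\Sigma=\Gamma(\sigma)^{1/2}D\,\Gamma(\sigma)^{1/2}$ with $0\le D\le1$, and put $\Sigma'=\Gamma(\nu)^{1/2}D\,\Gamma(\nu)^{1/2}$.

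Let $\kappa'_n=\kappa_n(\nu)+(K-1)\delta\,1_{n=2}$. Choose $Q$ and $\delta>0$ so that
\[
|\kappa'_n-\kappa_n|\le1/K,\qquad|\Sigma'_{ab}-\Sigma_{ab}|\le1/K\qquad(n,a,b\le K).
\]
Consider the sum of independent matrices
\[
M^{(K)}=A+B+R_2+\dots+R_{K-1},
\]
where $A$ and $B$ come from Lemmas~\ref{lem:global} and~\ref{lem:eight}, and $R_e$ comes from Lemma~\ref{lem:higher} with excess $e$. Values add under independent sums. The two terms $\pm\Sigma'_{ab}$ cancel, so loops of length $n\le K$ and excess at most one have value $\kappa'_n$. Choose $R_2,R_3,\dots$ in turn so that the same holds for excess $2,3,\dots$. The choice of the kernel of $R_e$ does not affect smaller excess. In the end every loop of length $n\le K$ has value $\kappa'_n$.

\smallskip
\emph{Fluctuations.} Condition on $s$. As the kernels are bounded, the genus expansion gives $\ntr(M^{(K)})^n$ a conditional variance $O(N^{-2})$. Its conditional mean is the sum over non-crossing pairings with generic indices, up to $O(N^{-1})$. Both errors are polynomially bounded in $s$.

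In a trace all indices are free, so by the argument for (R) the kernels of positive excess do not contribute to this sum. By \eqref{eq:kappas}, what remains is the $n$-th moment associated with the free cumulants $\kappa'_a+s_a+O(|s|^2)$. Hence $\sqrt N(\hat\kappa_a-\kappa'_a-s_a)\to0$ in probability. Theorem~\ref{thm:main} applies to $M^{(K)}$ and supplies uniform integrability. It follows that $(\sqrt N(\hat\kappa_a-\E\hat\kappa_a))_{a\le K}$ converges in joint moments to the centred Gaussian vector of covariance $\Sigma'$.

\smallskip
\emph{Disjoint loops.} Every cumulant of order $n$ of $M^{(K)}$, connected or not, is $N^{1-n}$ times a convergent quantity. For disjoint loops, $\Cov(M_\ell,M_{\ell'})$ is the sum of $C_\pi$ over partitions with a block meeting both loops. If its blocks are balanced, such a partition has at most $c(\ell)+c(\ell')-1$ blocks. Equality requires that one block consist of two disjoint simple cycles and that all others be simple cycles. So the covariance, divided by $N^{c(\ell)+c(\ell')-n-1}$, converges to a sum of products of one $\Sigma'_{ab}$ and several $\kappa'_m$. For fixed loops this limit is bounded uniformly in $K\ge n$.

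\smallskip
\emph{Diagonal argument.} For each $K$, consider the scaled loop cumulants and the scaled covariances of total length at most $K$, together with the joint moments of order at most $K$ of the first $K$ fluctuations. By permutation invariance these are finitely many sequences. Choose an increasing sequence $N_K$ such that all of them are within $1/K$ of their limits for $N\ge N_K$. The ensemble equal to $M^{(K)}$ for $N_K\le N<N_{K+1}$ has all the stated properties.
\end{proof}

\subsection{Polynomial operations}

\begin{proof}[Proof of Proposition~\ref{prop:twin}]
Let $X$ and $Y$ be the upper left and upper right blocks of $G$, of size $N/2$. Let $U$ be a diagonal matrix of independent uniform phases, independent of $G$. Put
\[
M=\begin{pmatrix}X&Y\\Y^*&UXU^*\end{pmatrix}.
\]
Axiom (i) holds, and each diagonal block has the same law as in $G$. A loop that visits both halves contains an entry of $Y$ or $Y^*$. By independence its cumulant vanishes unless all its entries come from these two blocks, exactly as for $G$. So all loop cumulants agree with those of $G$.

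Write $i'=i+N/2$. Then $\E[|M_{12}|^2|M_{1'2'}|^2]=2N^{-2}$, which violates (iv) and (iv$'$).

Now evaluate $M+M^2$ along the simple cycle $1,2,3,1',3',2'$. Every monomial in the entries of $M$ has non-negative mean. One monomial in the expansion is
\[
M_{12}\,M_{23}\,(M_{31}M_{11'})\,M_{1'3'}\,M_{3'2'}\,(M_{2'1'}M_{1'1})=|M_{12}M_{23}M_{31}|^2\,|M_{11'}|^2 .
\]
Its mean is $N^{-4}$, whereas (ii) allows only $O(N^{-5})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Let $\epsilon$ be a uniform random sign, independent of $G$. Let $Y$ agree with $G$ off the diagonal, and give all its diagonal entries the same sign by setting $Y_{ii}=\epsilon|G_{ii}|$. Put $M=1+Y$.

Each $Y_{ii}$ is still Gaussian, and the diagonal is independent of the other entries. A loop containing two different diagonal entries also contains an off-diagonal one. Hence all loop cumulants are those of $1+G$, and (i)--(iii) hold. For disjoint loops the off-diagonal parts are independent, and any fixed product of diagonal entries of $M$ has mean $1+O(N^{-1})$. So (iv) holds as well.

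Take $P(M)=Y^3-2Y$. Then
\[
P(M)_{11}=Y_{11}^3+2Y_{11}\Big(\sum_{j\ne1}|Y_{1j}|^2-1\Big)+\sum_{j\ne1}|Y_{1j}|^2Y_{jj}+\sum_{\substack{j,k\ne1\\ j\ne k}}Y_{1j}Y_{jk}Y_{k1}.
\]
The first two terms are $\prec N^{-1}$. The third term, multiplied by $\sqrt N$, tends to $\epsilon\sqrt{2/\pi}$ in every $L^p$. The last term is independent of $\epsilon$. Given the first row, it is a centred Gaussian variable whose variance, multiplied by $N$, tends to one in every $L^p$.

Thus $\sqrt N\,P(M)_{11}$ converges in moments to $\epsilon\sqrt{2/\pi}$ plus an independent standard Gaussian variable. The fourth cumulant of this limit is $-2(2/\pi)^2$.
\end{proof}

\section{Applications}\label{sec3}

For a real polynomial $f$, regard $\int f\,d\sigma$ as a polynomial in the free cumulants, and let $f_a$ be its derivative with respect to $\kappa_a$. Under the hypotheses of Theorem~\ref{thm:fluct}(a),
\begin{equation}\label{eq:var}
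\limsup_{N\to\infty}N\,\Var\,\ntr f(M)\le\sum_{a,b}f_a\,\Gamma_{ab}\,f_b .
\end{equation}
The ensemble with $\Sigma=\Gamma$ attains equality for all $f$ at once. We now evaluate the right-hand side.

\subsection{The semicircle law}

Here $\kappa_n=1_{n=2}$, and $\Gamma$ is the identity matrix. For $f(x)=x^{a+2k}$, the derivative $f_a$ counts the non-crossing partitions with one distinguished block of size $a$ and $k$ further pairs. There are $\binom{a+2k}{k}$ of them. Expanding $(2\cos\theta)^{a+2k}$ shows that $f_a$ is the $a$-th Fourier coefficient of $f(2\cos\theta)$. By Parseval's identity, the sharp bound \eqref{eq:var} becomes
\[
\limsup_{N\to\infty}N\,\Var\,\ntr f(M)\le\sum_{a\ge1}f_a^2=\frac12\,\Var\big[f(2\cos\theta)\big],\qquad\theta\text{ uniform on }[0,\pi].
\]
The variable $2\cos\theta$ has the arcsine law. For the GUE itself one has $N^2\,\Var\,\ntr f(G)\to\sum_a a\,f_a^2$ \cite{Johansson}. The extremal ensemble agrees with the GUE on every loop cumulant up to $o(N^{1-n})$, yet its variances are larger by a factor of order $N$.

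\subsection{General spectral measures}\label{sec:general}

Let $R(x)=\sum_n\kappa_nx^{n-1}$, and let $\mathcal G(z)=\int(z-t)^{-1}d\sigma(t)$. Summing the geometric series in \eqref{eq:Gamma} gives
\[
1+\sum_{a,b}\Gamma_{ab}\,x^ay^b=\Big(1-xy\,\frac{R(x)-R(y)}{x-y}\Big)^{-1}.
\]
Put $x=\mathcal G(z)$ and $y=\mathcal G(w)$, so that $R(x)=z-1/x$ and $R(y)=w-1/y$. The right-hand side becomes
\[
\frac{y-x}{xy\,(z-w)}=\int\frac{d\sigma(t)}{\big(1-xt+xR(x)\big)\big(1-yt+yR(y)\big)} .
\]
Thus $\Gamma$ is the Gram matrix in $L^2(\sigma)$ of the coefficients of $x,x^2,\dots$ in $(1-xt+xR(x))^{-1}$. These are Anshelevich's free Appell polynomials \cite{Anshelevich}. In particular $\Gamma\ge0$.

Finally, $\partial\mathcal G/\partial\kappa_a=-\mathcal G'\,\mathcal G^{a-1}$. As a formal series in $1/z$ and $1/w$, the largest possible limit of $N\,\Cov\big(\ntr(z-M)^{-1},\ntr(w-M)^{-1}\big)$ is therefore
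\[
\frac{\mathcal G'(z)\,\mathcal G'(w)}{\mathcal G(z)^2\,\mathcal G(w)^2}\left(\frac{\mathcal G(w)-\mathcal G(z)}{z-w}-\mathcal G(z)\,\mathcal G(w)\right).
\]
The factor in parentheses is the covariance that $N$ independent eigenvalues of law $\sigma$ would produce on the same scale.

\end{document}
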